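# The Limits of Independent α-Points in Single Machine Scheduling with Release Dates

Claude

*Autonomous unpublished manuscript*

## Abstract

Goemans, Queyranne, Schulz, Skutella and Wang approximate the minimum total weighted completion time of jobs with release dates on one machine by sequencing the jobs in order of independent random $\alpha_j$-points of a preemptive LP schedule. They prove the performance guarantee 1.6853 and show that their LP bound can be off by a factor of $e/(e-1)=1.5819767\ldots$ We determine, up to an error of $1.4\cdot10^{-5}$, how far this algorithm can be improved by changing the common distribution of the $\alpha_j$'s. No distribution attains $e/(e-1)$: for each one we construct an instance with ratio above 1.581982, even off-line and against an optimal schedule. On the other hand, mutually independent $\alpha_j$'s with density $e^\alpha/(e-1)$ achieve a ratio below 1.581996, even on-line and against the LP bound. Such a bound cannot be proved one job at a time. For job-by-job guarantees against the LP schedule, the original constant is exactly optimal among pairwise independent $\alpha_j$'s, and no joint distribution achieves 1.625.

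**Keywords:** scheduling, α-points, lower bound, LP relaxation, on-line algorithm

**AMS subject classification:** 90B35, 68W25, 68W27

## 1 Introduction

In the problem $1|\,r_j\,|\sum w_jC_j$, each job $j$ has a processing time $p_j>0$, a release date $r_j\ge0$ and a weight $w_j>0$. The jobs must be processed without interruption on one machine so as to minimize the weighted sum of their completion times $C_j$. We write OPT for the minimum.

Index the jobs by non-increasing $w_j/p_j$. The *LP schedule* is the preemptive schedule that always runs the available job of smallest index. Let $M_j$ be the mean of the times at which it runs job $j$. Goemans, Queyranne, Schulz, Skutella and Wang [6] show that
$$Z:=\sum_j w_j\bigl(M_j+\tfrac12p_j\bigr)\le \mathrm{OPT},$$
and that $Z$ is the value of both the mean busy time relaxation and the preemptive time-indexed relaxation of Dyer and Wolsey [4].

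Given $\alpha_j\in(0,1]$, the *$\alpha_j$-point* $t_j$ is the first time at which the LP schedule has done $\alpha_jp_j$ units of job $j$. The *$(\alpha_j)$-schedule* runs the jobs non-preemptively, as early as possible, in order of these points. The *on-line $(\alpha_j)$-schedule* uses the same order but does not start $j$ before $t_j$. It can be built in $O(n\log n)$ time while the $n$ jobs arrive, and it completes no job earlier than the $(\alpha_j)$-schedule does.

Scheduling by α-points goes back to Phillips, Stein and Wein [9]. Random values were introduced by Goemans [5] and by Chekuri, Motwani, Natarajan and Stein [3]; see Skutella [10] for a survey. For unit weights, Chekuri et al. obtain the ratio $e/(e-1)$ from an optimal preemptive schedule and a common α with density $e^\alpha/(e-1)$. Stougie and Vestjens [11] show that no randomized on-line algorithm does better.

For general weights, Goemans et al. draw pairwise independent $\alpha_j$'s from a truncated exponential density. They prove for both schedules that
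$$\mathrm E[C_j]\le c_0\bigl(M_j+\tfrac12p_j\bigr)\quad\text{for every job } j, \tag{1}$$
where $c_0=1.6852\ldots$ [6, proof of Theorem 3.9]. They also give instances on which $\mathrm{OPT}/Z$ tends to $e/(e-1)$.

Later work includes a deterministic 2-competitive algorithm [2] and a scheme that approximates the optimal competitive ratio without identifying its value [7]. The off-line problem has a polynomial-time approximation scheme [1]. Jäger [8] extends the analysis of [6] to stochastic processing times and recovers the same constants in the deterministic case. We know of no published bound below $c_0$ for independent $\alpha_j$-points.

We ask how far this algorithm can be pushed. The known lower bounds suggest $e/(e-1)$ as the answer. We show that this is false, but only in the sixth decimal place; see Table 1. The obstruction is a long job that arrives just after a hundred short ones have each been interrupted.

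| Guarantee | Choice of the $\alpha_j$'s | Lower bound | Upper bound |
|---|---|---|---|
| total cost, previous work | i.i.d., best distribution | $1.581976\ldots$ | $c_0$ |
| total cost | i.i.d., best distribution | **1.581982** | **1.581996** |
| job by job, as in (1) | pairwise independent, any marginals | $\boldsymbol{c_0}$ | $c_0$ |
| job by job, as in (1) | any joint distribution | **1.625** | $c_0$ |

*Table 1: Bounds for random $(\alpha_j)$-schedules. The bold entries are proved here.*

Our upper bound is relative to $Z$, so it also gives $\mathrm{OPT}<1.582\,Z$ and a 1.582-competitive randomized on-line algorithm. Two ingredients come from [5, 6]: the nested structure of the LP schedule, and the summation over sets of jobs that is used there for a fixed α. The new ingredient is the treatment of idle time. The analysis in [6] adds up the idle times caused by different jobs, whereas we exploit that they absorb one another.

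Section 2 describes the structure of the LP schedule and expresses costs through idle times. Section 3 proves the upper bound, and Section 4 constructs the bad instances. Section 5 lists what remains unresolved.

## 2 Blocks and Idle Times

Let $\eta_j(t)$ be the fraction of job $j$ that the LP schedule has done by time $t$. Thus $t_j\le t$ if and only if $\alpha_j\le\eta_j(t)$. We write $p(S)=\sum_{k\in S}p_k$, $x^+=\max\{x,0\}$, and $\mathrm E[X;A]=\mathrm E[X\mathbf 1_A]$.

The *block* of job $j$ consists of all jobs that the LP schedule runs between the start and the completion of $j$. We call $j$ its *root*. Every other job of the block has a smaller index, is released after $j$ starts, and is completed before $j$ resumes. Hence any two blocks are disjoint or nested. The maximal blocks properly contained in a block are its *children*.

A block $B$ fills an interval $[b,b+V]$, where $V=p(B)$. Its jobs are exactly those whose $\alpha_j$-points lie in $(b,b+V]$. Put $Q=\sum_{k\in B}p_k^2$.

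**Lemma 2.1.** *If a random schedule satisfies $\mathrm E\sum_{k\in B}p_kC_k\le\rho\,\bigl(bV+\frac12(V^2+Q)\bigr)$ for every block $B$, then its expected cost is at most $\rho Z$.*

*Proof.* Since $B$ fills its interval, $\sum_{k\in B}p_k(M_k+\frac12p_k)=bV+\frac12(V^2+Q)$. Give each block the multiplier $w_j/p_j-w_i/p_i\ge0$, where $j$ is its root and $i$ is the root of its parent. Omit the second term if there is no parent. The multipliers of the blocks containing $k$ sum to $w_k/p_k$, so the claim follows by summing the inequalities with these multipliers. □

For $b\le t\le b+V$ define
$$\Delta_B(t):=t-b-p(\{k\in B:t_k<t\}),\qquad I_B(t):=\max_{b\le s\le t}\Delta_B(s),$$
and let $I_B:=I_B(b+V)\in[0,V]$. As the next lemma shows, $I_B(t_k)$ is the idle time that precedes job $k$ when $B$ is scheduled on its own.

**Lemma 2.2.**

(i) *If the jobs of $B$ alone are scheduled by the on-line rule, then*
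$$\sum_{k\in B}p_kC_k=bV+\tfrac12(V^2+Q)+\sum_{k\in B}p_kI_B(t_k).$$

(ii) *The function $I_B(\cdot)$ is continuous and grows at rate at most 1. It grows only while the LP schedule runs a job that has not reached its $\alpha_j$-point.*

*Proof.* Job $k$ starts at time
$$\max_{l\in B:\,t_l\le t_k}\bigl(t_l+p(\{i\in B:t_l\le t_i<t_k\})\bigr)=b+p(\{i\in B:t_i<t_k\})+I_B(t_k).$$
Adding $p_k$, multiplying by $p_k$ and summing gives (i).

The function $\Delta_B$ has slope 1 and only downward jumps, which gives the first part of (ii). Now suppose that the LP schedule started $k$ at time $b_k$ and is running $k$ at a time $t>t_k$. Every job run in $(b_k,t)$ has its $\alpha_j$-point in this interval. Hence $\Delta_B(t)\le\Delta_B(b_k)$, and the running maximum does not grow at $t$. □

## 3 Provably Good $(\alpha_j)$-Schedules

Throughout this section, $c=e/(e-1)$ and $\gamma=c-1=1/(e-1)$.

**Theorem 3.1.** *Let the $\alpha_j$'s be mutually independent with density $\gamma e^\alpha$ on $(0,1]$. Then the expected cost of the on-line $(\alpha_j)$-schedule, and hence that of the $(\alpha_j)$-schedule, is at most*
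$$\Bigl(\frac e{e-1}+\frac1{51840}\Bigr)Z<1.581996\,Z .$$

The distribution function is $F(\eta)=\gamma(e^\eta-1)$, and $F(\eta)\le\eta$ by convexity. For $\eta\in[0,1]$, integration gives
$$\mathrm E[1+\alpha-\eta;\ \alpha\le\eta]=\gamma\eta, \tag{2}$$
$$m(\eta):=\mathrm E(\alpha-\eta)^+=\gamma-c\eta+F(\eta)\le\gamma\,(1-F(\eta)). \tag{3}$$
In particular $\mathrm E\alpha=\gamma$. We define the *excess* of a block as
$$\Gamma_B:=\mathrm E\sum_{k\in B}p_kI_B(t_k)-\tfrac\gamma2(V^2+Q).$$
A block with one job has excess 0. The theorem rests on the fact that the excess is never much larger.

**Proposition 3.2.** *Every block satisfies $\Gamma_B\le Q/51840$.*

*Proof of Theorem 3.1.* Fix a block $B$. Let $W\ge0$ be the time that the on-line schedule needs after $b$ to finish the jobs with $t_l\le b$.

If $W>0$, then $b+W=s+p(K)$ for some $s\le b$, where $K=\{l:s\le t_l\le b\}$. During $[s,b]$ the LP schedule spends at least $(\eta_l(b)-\alpha_l)p_l$ time units on each $l\in K$. Therefore
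$$W\le\sum_{l:\ \alpha_l\le\eta_l(b)}(1+\alpha_l-\eta_l(b))\,p_l ,$$
and (2) yields $\mathrm EW\le\gamma\sum_l\eta_l(b)p_l\le\gamma b$.

Each job of $B$ finishes at most $W$ later than in Lemma 2.2(i). Hence
$$\mathrm E\sum_{k\in B}p_kC_k\le c\bigl(bV+\tfrac12(V^2+Q)\bigr)+\Gamma_B .$$
Since $Q\le\frac12(V^2+Q)$, Proposition 3.2 and Lemma 2.1 complete the proof. □

### 3.1 Bounding the idle time of a block

For $z\ge0$ let
$$h_B(z):=\mathrm E(I_B-z)^+,\qquad u_B(z):=\mathrm E\,p(\{k\in B:I_B(t_k)>z\}),\qquad H_B:=\mathrm E I_B .$$
The following lemma says that much idle time can remain only if much work remains.

**Lemma 3.3.** *We have $h_B(z)\le\gamma u_B(z)$ for all $z\ge0$. Consequently $H_B\le\gamma V$ and*
$$\mathrm E\min\{I_B,z\}\ge H_B\bigl(1-e^{-z/(\gamma V)}\bigr).$$

*Proof.* Let $\tau=\inf\{t:I_B(t)>z\}$, with $\tau=b+V$ if there is no such $t$. By Lemma 2.2(ii),
$$(I_B-z)^+\le\sum_{k\in B}p_k\,(\alpha_k-\eta_k(\tau))^+ .$$
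Moreover, the conditions $I_B(t_k)>z$, $t_k>\tau$ and $\alpha_k>\eta_k(\tau)$ are equivalent.

Fix $k$ and all $\alpha_l$ with $l\ne k$. Let $\tau'$ be the value of $\tau$ when $\alpha_k=1$, and put $\eta=\eta_k(\tau')$. On $[b,t_k]$ the function $I_B(\cdot)$ is the same as for $\alpha_k=1$. So $I_B(t_k)>z$ holds exactly when $\alpha_k>\eta$, and in that case $\tau=\tau'$. By independence and (3), the conditional expectation of $(\alpha_k-\eta_k(\tau))^+$ is $m(\eta)$, which is at most $\gamma$ times the conditional probability of $I_B(t_k)>z$. Summing over $k$ proves the first claim.

Finally, $u_B(z)\le V\Pr[I_B>z]=-Vh_B'(z)$ almost everywhere. Thus $H_B\le\gamma V$ and $h_B(z)\le H_Be^{-z/(\gamma V)}$. It remains to note that $\mathrm E\min\{I_B,z\}=H_B-h_B(z)$. □

### 3.2 A job and the blocks that interrupt it

Fix a block $B$, and write $p$ and $\alpha$ for the processing time and the random value of its root $j$. Let $B_1,B_2,\ldots$ be its children in order of time. We abbreviate their data by $V_i,Q_i,I_i,H_i,h_i,u_i,\Gamma_i$. Let $\mu_i\in(0,1)$ be the fraction of $j$ that is done before $B_i$, and set
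$$z_i:=\begin{cases}(\alpha-\mu_i)\,p&\text{if }\alpha>\mu_i,\\ (1+\alpha-\mu_i)\,p&\text{if }\alpha\le\mu_i.\end{cases}$$

Within the interval of $B_i$ we have $\Delta_B(t)=\alpha p-z_i+\Delta_{B_i}(t)$. While the root is running we have $\Delta_B(t)\le p\min\{\alpha,\eta_j(t)\}$, with equality at $t_j$. It follows that
$$I_B=\alpha p+\max_i\,(I_i-z_i)^+ , \tag{4}$$
where an empty maximum is 0.

**Lemma 3.4.** *We have $\Gamma_B\le\sum_i(\Gamma_i+G_i)$, where*
$$G_i:=p\,\mathrm E[h_i(z_i);\,\alpha>\mu_i]-\mathrm E\Bigl[\int_0^{z_i}u_i(z)\,dz;\ \alpha\le\mu_i\Bigr]-pV_i\,m(\mu_i).$$

*Proof.* The description of $\Delta_B$ above gives, for the root,
$$I_B(t_j)\le\alpha p+\sum_{i:\,\mu_i<\alpha}(I_i-z_i)^+ .$$
For $k\in B_i$ it gives
$$\begin{aligned}I_B(t_k)&\le\max\{p\min\{\alpha,\mu_i\},\ \alpha p-z_i+I_{B_i}(t_k)\}+\sum_{l<i}I_l\\&=p\min\{\alpha,\mu_i\}+I_{B_i}(t_k)-\mathbf 1_{\alpha\le\mu_i}\min\{I_{B_i}(t_k),z_i\}+\sum_{l<i}I_l .\end{aligned}$$
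Multiply by the processing times, sum, and take expectations. Here α is independent of the children, $\mathrm E\min\{\alpha,\mu_i\}=\gamma-m(\mu_i)$, and $\mathrm EI_l\le\gamma V_l$. For fixed $z$ we also have $\mathrm E\sum_{k\in B_i}p_k\min\{I_{B_i}(t_k),z\}=\int_0^zu_i$. The claim follows on subtracting γ times the identity
$$\tfrac12(V^2+Q)=p^2+\sum_i\tfrac12(V_i^2+Q_i)+p\sum_iV_i+\sum_{l<i}V_lV_i . \qquad\square$$

Lemma 3.3 will reduce the estimate of $G_i$ to a property of the density. For $x,y\ge0$ and $\mu\in(0,1)$, let $q(x,y):=\int_0^y(x-z)^+dz$ and
$$\psi_\mu(x):=\mathrm E[(x-\alpha+\mu)^+;\,\alpha>\mu]-\tfrac1\gamma\mathrm E[q(x,1+\alpha-\mu);\,\alpha\le\mu]-\tfrac1\gamma\,x\,m(\mu).$$

**Lemma 3.5.** *If $\mu\ge\frac16$, then $\psi_\mu(x)\le0$. If $\mu<\frac16$, then $\psi_\mu(x)\le\bigl(\frac x{300\gamma}-\frac13\bigr)^+$.*

*Proof.* We first show that $\psi_\mu(x)\le0$ for $x\le1$ and every μ. Substitute $y=\alpha-\mu$ for $\alpha>\mu$, and $y=1+\alpha-\mu$ for $\alpha\le\mu$. This gives
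$$e^{1-\mu}\psi_\mu(x)=\int_0^{1-\mu}\bigl(c(x-y)^+-e\,xy+q(x,y)\bigr)e^y\,dy-\int_0^1q(x,y)e^y\,dy .$$
Let $\varphi(s)=(e^s-1-s)/s^2$. The second integral equals $x^2(e/2-\varphi(x))$.

Since $q(x,y)\le xy$ and $e-1>c$, the bracket in the first integral is at most $c\,(x-(1+x)y)^+$. So the first integral is at most $cx^2\varphi\bigl(\frac x{1+x}\bigr)/(1+x)$.

By convexity, $\varphi(s)\le\frac12+\frac s4$ on $[0,1]$. It therefore suffices to have
$$\Bigl(\frac12+\frac x4\Bigr)\Bigl(1+\frac c{1+x}\Bigr)\le\frac e2\qquad\text{for }0\le x\le1 .$$
The left-hand side is convex in $x$. At both endpoints it is below $1.35<e/2$.

For $x\ge1$, equations (2) and (3) give
$$\psi_\mu(x)=\frac{g(\mu)}\gamma\,x-m(\mu)+\frac1{2\gamma}\mathrm E[(1+\alpha-\mu)^2;\,\alpha\le\mu],\qquad g(\mu):=\mu-cF(\mu).$$
The function $g$ is concave, with $g(0)=0$ and $g(\frac16)<-0.0003$. Its maximum is $c\gamma-1-\ln(c\gamma)=0.003323\ldots<\frac1{300}$.

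If $\mu\ge\frac16$, then $g(\mu)<0$, so $\psi_\mu(x)\le\psi_\mu(1)\le0$. If $\mu<\frac16$, then $m(\mu)\ge m(\frac16)>0.4238$, and the last term is at most $\mu/2<\frac1{12}$ by (2). Since $0.4238-\frac1{12}>\frac13$, the claim follows. □

It turns out that $G_i$ can be positive only if the bound $H_i\le\gamma V_i$ is almost tight. To measure this, put
$$\beta:=\tfrac1{216},\qquad\lambda:=\gamma-\beta,\qquad D_B:=(H_B-\lambda V)^+ ,$$
and write $D_i=D_{B_i}$.

**Lemma 3.6.** $G_i\le0.9\,\bigl(D_i^2-((D_i-0.4p)^+)^2\bigr)$.

*Proof.* The right-hand side is non-negative. From $u_i\ge h_i/\gamma$ we get
$$G_i\le p^2\,\mathrm E\,\psi_{\mu_i}(I_i/p)-\frac{m(\mu_i)}\gamma\,p\,(\gamma V_i-H_i).$$
If $\mu_i\ge\frac16$, this is at most 0.

Otherwise $m(\mu_i)/\gamma>0.72$. Since $0\le I_i\le V_i$, Lemma 3.5 gives
$$p^2\psi_{\mu_i}(I_i/p)\le\frac{I_i}{V_i}\,p\,\Bigl(\frac{V_i}{300\gamma}-\frac p3\Bigr)^+ .$$
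Using $H_i\le\gamma V_i$, $\frac1{300}=0.72\beta$ and $\frac\gamma3>0.72\cdot0.2$, we obtain
$$G_i\le p\Bigl(\frac{V_i}{300}-\frac{\gamma p}3\Bigr)^+-0.72\,p\,(\gamma V_i-H_i)\le0.72\,p\,(D_i-0.2p)^+ .$$
The lemma follows from the identity $0.72\,p\,(D_i-0.2p)=0.9\,\bigl(D_i^2-(D_i-0.4p)^2\bigr)$. □

### 3.3 Bounding the excess

The next lemma shows that adding a root uses up the quantity $D_i$ that made its contribution positive.

**Lemma 3.7.** $D_B\le\max\{\beta p,\ \max_i(D_i-0.4p)\}$.

*Proof.* By (4),
$$H_B-\lambda V=\beta p+\mathrm E\max_i(I_i-z_i)^+-\lambda\sum_iV_i . \tag{5}$$
A child with $D_i=0$ adds at most $H_i\le\lambda V_i$ to the expected maximum, so we may discard it. If no child remains, we are done. Otherwise all remaining children have $H_i>\lambda V_i$. Let $B_s$ be one of them with largest $V_s$.

We have $0<z_i\le p$, and (2) and (3) give
$$\mathrm Ez_i=(\gamma-\mu_i+F(\mu_i))\,p\ge(1-\ln(e-1))\,p>0.45p .$$
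We also use that $\min\{x,y\}\ge xy/L$ whenever $x,y\in[0,L]$.

*Case 1: $V_s\le50p$.* For every remaining child,
$$\mathrm E\min\{I_i,z_i\}\ge\lambda V_i\cdot\frac{0.45}{50}\ge\beta V_i .$$
Hence $\mathrm E(I_i-z_i)^+\le\lambda V_i$, and (5) is at most $\beta p$.

*Case 2: $V_s>50p$.* Put $Y=(I_s-z_s)^+$. The maximum in (5) is at most $Y+\sum_{i\ne s}(I_i-Y)^+$. For $i\ne s$, the variables $I_i$ and $Y$ are independent and bounded by $V_s$. So
$$\mathrm E\min\{I_i,Y\}\ge\lambda V_i\,(\lambda-\tfrac1{50})\ge\beta V_i ,$$
and therefore $\mathrm E(I_i-Y)^+\le\lambda V_i$. By Lemma 3.3 and $1-e^{-x}\ge x(1-x/2)$,
$$\mathrm E\min\{I_s,z_s\}\ge\frac\lambda\gamma\Bigl(1-\frac1{100\gamma}\Bigr)\,0.45p\ge(0.4+\beta)\,p .$$
Thus (5) is at most $\beta p+\mathrm EY-\lambda V_s\le D_s-0.4p$. □

*Proof of Proposition 3.2.* We prove by induction on $|B|$ that
$$\Gamma_B+0.9\,D_B^2\le0.9\,\beta^2Q .$$
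Let $R=\sum_i((D_i-0.4p)^+)^2$. Lemmas 3.4 and 3.6 and the induction hypothesis give
$$\Gamma_B\le\sum_i(\Gamma_i+0.9D_i^2)-0.9R\le0.9\,\beta^2\sum_iQ_i-0.9R .$$
Lemma 3.7 gives $D_B^2\le\beta^2p^2+R$. Together these prove the claim, also when $B$ has no children. Finally, $0.9\beta^2=1/51840$. □

## 4 Bad Instances

As in [6, Section 3.6], it is convenient to use jobs of length zero. A *probe at time $s$* has release date $s$, processing time 0 and a weight $w\ge0$. Its $\alpha_j$-point and its mean busy time are $s$. If another job has $\alpha_j$-point $s$, that job precedes the probe.

Probes are limits of ordinary jobs. Give each probe length ζ and weight $w+\sqrt\zeta$, and postpone later release dates so that the LP schedule merely opens a gap of length ζ for it. For small ζ the order of the $\alpha_j$-points is as described. All completion times and mean busy times change by $O(\zeta)$, uniformly in the $\alpha_j$'s. Strict inequalities therefore survive, and rational time data can be scaled to integers.

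Probes also remove the advantage of the off-line rule. Place a probe of weight 0 at each positive multiple of θ up to the end of the LP schedule. Then the $(\alpha_j)$-schedule cannot start any job $j$ before $t_j-\theta$. So every original job finishes at most θ earlier than in the on-line schedule of the original instance, while OPT is unchanged.

Both constructions below use the following lemma.

**Lemma 4.1.** *Let $\alpha\in(0,1]$ have distribution function $F$, and let $\kappa,\delta\ge0$. Suppose that*
$$\mathrm E[1+\alpha-\eta;\ \alpha\le\eta]\le\kappa\eta+\delta \tag{6}$$
*for all $\eta\in[0,\eta_0]$. Then $F(\eta)\le\kappa(e^\eta-1)+\delta e^\eta$ on $[0,\eta_0]$.*

*Proof.* Let $\Phi(\eta)=\int_0^\eta F$. The left-hand side of (6) equals $F(\eta)-\Phi(\eta)$. Hence $(e^{-\eta}\Phi)'\le(\kappa\eta+\delta)e^{-\eta}$ almost everywhere, and so $\Phi(\eta)\le\kappa(e^\eta-1-\eta)+\delta(e^\eta-1)$. Substitute this back into (6). □

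Note that $F-\Phi$ is right-continuous and drops by at most θ over an interval of length θ.

### 4.1 Bad instances for every distribution

**Theorem 4.2.** *For every distribution $F$ on $(0,1]$ there is an instance with the following property. If the $\alpha_j$'s are pairwise independent with distribution $F$, then the expected cost of the $(\alpha_j)$-schedule, and hence that of its on-line version, exceeds*
$$1.581982\cdot\mathrm{OPT}>\Bigl(\frac e{e-1}+5\cdot10^{-6}\Bigr)\mathrm{OPT}.$$

*Proof.* Let $\kappa=0.581982$. By the remark on probes of weight 0, it suffices to find an instance on which the on-line schedule has ratio greater than $1+\kappa$.

Suppose first that (6) with $\delta=0$ fails at some rational $\eta\in(0,1)$. Take one job with processing time 1, release date 0 and weight ε, and a probe of weight 1 at time η. Then $\mathrm{OPT}\le\eta+2\varepsilon$. The expected completion time of the probe is
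$$\eta+\mathrm E[1+\alpha-\eta;\,\alpha\le\eta]>(1+\kappa)\eta .$$
For small ε this instance is as required.

Otherwise, right-continuity and Lemma 4.1 give $F(\eta)\le\kappa(e^\eta-1)$ on $[0,1)$. Let $\mu=\frac1{12}$ and $X=\frac1{150}$. Then
$$\mathrm E\alpha=\int_0^1(1-F)\ge1-\kappa(e-2)>0.5819729,\qquad F(\mu)<0.050577 . \tag{7}$$

The instance has 100 short jobs of length $X/100$, the $i$-th of which is released at $(i-1)\mu X/100$. It also has one long job of length 1, released at $\mu X$. Every weight equals the processing time, and ties in $w_j/p_j$ are broken in favor of later release dates. An arbitrarily small perturbation of the weights enforces this order.

The LP schedule interrupts each short job after a μ-fraction, runs the long job, and then completes the short jobs. All jobs form one block, with $b=0$, $V=1+X$ and $Q=1+X^2/100$. Scheduling in order of release dates leaves no idle time, so $\mathrm{OPT}\le\frac12(V^2+Q)$.

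Let α be the random value of the long job, and let $L$ be the total length of the short jobs with $\alpha_j>\mu$. At the α-point of the long job, $\Delta_B$ equals $\alpha+L-(1-\mu)X$. The long job, and the short jobs counted in $L$, are each preceded by at least this much idle time. By Lemma 2.2(i), the cost therefore exceeds $\frac12(V^2+Q)$ by at least
$$(1+L)\bigl(\alpha+L-(1-\mu)X\bigr).$$

The variables α and $L$ are uncorrelated, $\mathrm EL=(1-F(\mu))X$, and $\mathrm EL^2\ge(\mathrm EL)^2$. So the expectation of this product is at least
$$\bigl(1+(1-F(\mu))X\bigr)\bigl(\mathrm E\alpha+(\mu-F(\mu))X\bigr). \tag{8}$$
By (7), this is greater than $1.0063294\cdot0.5821912>0.585876$. On the other hand, $\frac\kappa2(V^2+Q)<0.585875$. Hence the ratio exceeds $1+\kappa$. □

The reason for the gap can be seen without numerical work. By Lemma 4.1, a distribution with ratio $e/(e-1)$ must satisfy $F(\eta)\le\gamma(e^\eta-1)$. The best case for (8) is then equality, and in that case
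$$\text{(8)}-\tfrac\gamma2(V^2+Q)=g(\mu)X+O(X^2),$$
with $g$ as in the proof of Lemma 3.5. Since $g'(0)=1-e/(e-1)^2>0$, the difference is positive for suitably small μ and $X$. Thus the function that forces the error term in Theorem 3.1 also produces the bad instance.

### 4.2 Bad instances for job-by-job bounds

The constant in (1) is $c_0=1+e^{-\omega}/a_0$. Here $\omega\approx0.4835$ solves $\omega+\ln(2-\omega)=2-\omega-e^{-\omega}$, and $a_0$ is the common value of the two sides. These relations imply
$$a_0=\ln\frac{c_0}{c_0-1},\qquad a_0\bigl(c_0-(c_0-1)e^\omega\bigr)=1-\omega . \tag{9}$$

In the following theorem, the distributions may differ between jobs and may depend on the whole instance.

**Theorem 4.3.**

(a) *For every $\rho<c_0$ there is an instance on which no choice of pairwise independent $\alpha_j$'s achieves $\mathrm E[C_j]\le\rho\,(M_j+\frac12p_j)$ for all jobs $j$ in the $(\alpha_j)$-schedule.*

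(b) *For $\rho=\frac{13}8$ there is an instance on which no joint distribution of the $\alpha_j$'s achieves these inequalities.*

*Proof.* We may assume $\rho\ge1.6$. Put $\kappa=\rho-1$. Fix a rational $\mu\in(0,1)$ and a large integer $P$ such that $\mu P$ is an integer.

Job 2 has processing time 1 and release date 0. Job 1 has processing time $P$, release date μ, and the larger ratio of weight to processing time. There are probes at all positive multiples of $1/P$ up to $P+1$. Suppose that the inequalities hold for all jobs, and let $F_i$ be the distribution function of $\alpha_i$. The error terms below do not depend on the distributions.

If $\alpha_2\le\eta\le\mu$, a probe at time η finishes no earlier than $1+\alpha_2-1/P$. If $\alpha_1\le\eta\le1$, a probe at time $\mu+\eta P$ finishes no earlier than $\mu+(1+\alpha_1)P-1/P$. The inequalities for the probes therefore give (6) with $\delta=O(1/P)$, for $\alpha_2$ on $[0,\mu]$ and for $\alpha_1$ on $[0,1]$. By Lemma 4.1,
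$$\Pr[\alpha_2>\mu]\ge\rho-\kappa e^\mu-O(1/P),\qquad F_1(\eta)\le\kappa(e^\eta-1)+O(1/P). \tag{10}$$

If $\alpha_2>\mu$, then job 2 follows job 1, so $C_2\ge(1+\alpha_1)P$. Since $M_2+\frac12p_2=1+(1-\mu)P$, the inequality for job 2 gives
$$\mathrm E[1+\alpha_1;\ \alpha_2>\mu]\le\rho\,(1-\mu)+O(1/P). \tag{11}$$

(a) Let $a=\ln(\rho/\kappa)<1$. By (10), up to $O(1/P)$,
$$1+\mathrm E\alpha_1\ge1+\int_0^a(\rho-\kappa e^\eta)\,d\eta=\rho a .$$
By independence, (11) then implies $a\,(\rho-\kappa e^\mu)\le1-\mu+O(1/P)$.

At $\mu=\omega$, both factors on the left are positive and strictly decreasing in ρ for $\rho\le c_0$. By (9), their product exceeds $1-\omega$ when $\rho<c_0$. A rational μ close to ω and a large $P$ give a contradiction.

(b) Take $\mu=\frac38$ and let $\pi=\Pr[\alpha_2>\mu]$. By (10), $\pi\ge0.7156-O(1/P)$. For any joint distribution, the left-hand side of (11) is at least
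$$\pi+\int_0^{3/4}\bigl(\pi-F_1(\eta)\bigr)\,d\eta\ge\tfrac74\pi-\tfrac58\bigl(e^{3/4}-\tfrac74\bigr)-O(1/P)\ge1.022-O(1/P).$$
The right-hand side of (11) is $\frac{65}{64}+O(1/P)$, and $\frac{65}{64}<1.016$. This is a contradiction for large $P$. □

## 5 Conclusion

With mutually independent $\alpha_j$'s and the best common distribution, the worst-case ratio of the algorithm of [6] lies between 1.581982 and 1.581996. This holds on-line and off-line, and against OPT as well as against the LP bound. We have not determined the exact value. The lower bound concerns this rounding scheme only, and it does not extend to the relaxations or to other on-line algorithms.

Theorem 3.1 uses mutual independence, whereas (1) needs only pairwise independence. We do not know whether the weaker assumption suffices. The $O(n^2)$ derandomization in [6] works with the job-by-job estimate, so it does not carry over to our bound directly. Finally, the best job-by-job guarantee for dependent $\alpha_j$'s is only located between 1.625 and $c_0$.

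## References

[1] F. Afrati, E. Bampis, C. Chekuri, D. Karger, C. Kenyon, S. Khanna, I. Milis, M. Queyranne, M. Skutella, C. Stein and M. Sviridenko, "Approximation schemes for minimizing average weighted completion time with release dates", *Proceedings of the 40th IEEE Symposium on Foundations of Computer Science*, 32–43 (1999).

[2] E.J. Anderson and C.N. Potts, "Online scheduling of a single machine to minimize total weighted completion time", *Mathematics of Operations Research*, **29**, 686–697 (2004).

[3] C. Chekuri, R. Motwani, B. Natarajan and C. Stein, "Approximation techniques for average completion time scheduling", *SIAM Journal on Computing*, **31**, 146–166 (2001).

[4] M.E. Dyer and L.A. Wolsey, "Formulating the single machine sequencing problem with release dates as a mixed integer program", *Discrete Applied Mathematics*, **26**, 255–270 (1990).

[5] M.X. Goemans, "Improved approximation algorithms for scheduling with release dates", *Proceedings of the 8th ACM-SIAM Symposium on Discrete Algorithms*, 591–598 (1997).

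[6] M.X. Goemans, M. Queyranne, A.S. Schulz, M. Skutella and Y. Wang, "Single machine scheduling with release dates", *SIAM Journal on Discrete Mathematics*, **15**, 165–192 (2002).

[7] E. Günther, O. Maurer, N. Megow and A. Wiese, "A new approach to online scheduling: Approximating the optimal competitive ratio", arXiv:1204.0897 (2012).

[8] S. Jäger, "An improved greedy algorithm for stochastic online scheduling on unrelated machines", arXiv:2208.06815 (2022).

[9] C. Phillips, C. Stein and J. Wein, "Minimizing average completion time in the presence of release dates", *Mathematical Programming*, **82**, 199–223 (1998).

[10] M. Skutella, "List scheduling in order of α-points on a single machine", in *Efficient Approximation and Online Algorithms*, Lecture Notes in Computer Science, vol. 3484, Springer, 250–291 (2006).

[11] L. Stougie and A.P.A. Vestjens, "Randomized algorithms for on-line scheduling problems: How low can't you go?", *Operations Research Letters*, **30**, 89–96 (2002).
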